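# Pointwise deconvolution density estimation of a mixture distribution: slow rates on fractal sets caused by a pointmass

Claude

*Autonomous unpublished manuscript*

Mutation effects can be modelled by a pointmass plus a continuous component, observed with measurement error. The known convergence rates for the continuous density are the same at all points away from the pointmass. We show that the minimax rate need not behave in this way when the error density is unbounded, and we determine how large the exceptional sets can be. Let the characteristic function of the continuous component be $O(|t|^{-s-1})$, and let that of the error have modulus at least $c(1+|t|)^{-\beta}$. Take $0<\tau\le1$ and a set that avoids the pointmass. Some such error makes the minimax mean squared error at each point of the set at least $n^{-2s/(2s+2\beta+1+\tau)+o(1)}$, along a subsequence, if and only if the set has Hausdorff dimension at most $1-\tau$. For the full sequence of sample sizes, the criterion is the same with packing dimension. For $\beta\ge1/2$, we construct error densities whose minimax exponent at every point away from the pointmass is determined by the local dimension of any prescribed measure. A sharp dimension bound under two-sided decay conditions is also given.

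**Keywords:** deconvolution; Hausdorff dimension; minimax lower bound; mixture distribution; packing dimension

*AMS Subject Classification:* 62G07; 62C20; 28A78

## 1. Introduction

In a mutation accumulation experiment, many effects on fitness are exactly zero, and every effect is measured with error. This led Lee *et al.* [1] to study independent observations $Y_1,\dots,Y_n$ of
$$Y=X+Z,\qquad X\sim p\,\delta_0+(1-p)f_c. \tag{1}$$
Here $p$ and the density $f_c$ are unknown, and the error $Z$ is independent of $X$ with a known distribution. Their simulations show extra variability near the pointmass, and their theory treats $x=0$ separately. For $x\ne0$, the orders of their bias and variance bounds [1, Lemmas 3 and 4] do not depend on $x$.

Without a pointmass, the classical pointwise rate for smoothness $s$ and ordinary smooth errors of order $\beta$ is $n^{-2s/(2s+2\beta+1)}$ [2]. Model (1) with normal errors was introduced in [3]. Gugushvili *et al.* [4] showed that the pointmass does not change the minimax rate for the integrated risk, assuming that the error characteristic function $\varphi_Z$ is integrable. Later work treats boundaries [5] and the estimation of jumps of general distribution functions [6]. Zeros of $\varphi_Z$ can change the classical rates [7], but they are excluded here. Location-dependent rates are known for direct observations, where they come from small values of the density [8] or from the geometry of its domain [9].

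In this paper, we ask how far the picture in [1] extends to all errors that satisfy its polynomial lower bound on $|\varphi_Z|$. The authors of [1] have a continuous error density in mind. For bounded error densities, their estimator attains the classical rate at every $x\neq 0$ after a small modification. Without boundedness, one pointmass of known location and known size can slow every estimator by a power of $n$ at points arbitrarily far from it. We characterise the sets on which this can be forced, and the size of the loss, by Hausdorff and packing dimension. We know of no earlier lower bound for $f_c(x)$ in model (1) that exceeds the classical one.

Section 2 states the upper bounds, the construction and the characterisation. Section 3 gives three examples. All remaining proofs are collected in Section 4.

## 2. The minimax rates and their exceptional sets

Write $\varphi_u(t)=\int e^{ity}u(y)\,dy$, $\langle t\rangle=(1+t^2)^{1/2}$ and $B(x,r)=[x-r,x+r]$. Fix $s,\beta,d_1>0$ and $p^*\in(0,1)$. We use the following versions of two conditions in [1], where $\varphi_c$ is the characteristic function of $f_c$:

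**(B1)** $|\varphi_c(t)|\le d_1|t|^{-s-1}$ for all $t\ne0$;

**(V1)** $|\varphi_Z(t)|\ge d_2\langle t\rangle^{-\beta}$ for all $t$ and some $d_2>0$.

In [1], $\beta>1$ is assumed. Let $\mathcal F$ be the class of continuous densities satisfying (B1), and define
$$R_n(x)=\inf_{\hat f}\ \sup_{0\le p\le p^*,\ f_c\in\mathcal F}E\{\hat f-f_c(x)\}^2,\qquad \rho(\kappa)=\frac{2s}{2s+2\beta+1+\kappa}.$$
For $x\ne0$, define the exponents $\underline\kappa(x)\le\overline\kappa(x)$ by
$$\limsup_{n\to\infty}\frac{\log R_n(x)}{\log n}=-\rho(\overline\kappa(x)),\qquad \liminf_{n\to\infty}\frac{\log R_n(x)}{\log n}=-\rho(\underline\kappa(x)).$$
The value 0 corresponds to the classical rate. Thus $\overline\kappa(x)>0$ means a polynomial loss for infinitely many $n$, and $\underline\kappa(x)>0$ means a polynomial loss for all large $n$. Negative values are possible, since (V1) is one-sided.

Constants $c,C$ may depend on the fixed parameters and the error distribution. Further dependence is shown by a subscript.

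### 2.1. *Upper bounds for every error distribution*

For $T\ge1$, let
$$L_T(y)=\frac1{2\pi}\int_{-T}^T\frac{e^{ity}}{\varphi_Z(t)}\,dt,\qquad 
\hat f_T(x)=\frac1{1-\hat p}\Big\{\frac1n\sum_{j=1}^nL_T(Y_j-x)-\hat p\,\frac{\sin Tx}{\pi x}\Big\}.$$
This is the direct deconvolution estimator of [1], and only the choice of $\hat p$ differs. We take $\hat p$ to be the point of $[0,p^*]$ nearest to $\mathrm{Re}\{n^{-1}\sum_je^{iTY_j}/\varphi_Z(T)\}$, a single-frequency estimator in the spirit of [10]. Put
$$G_T(x)=T^{-2\beta-1}E\,L_T(Z-x)^2 .$$

**LEMMA 1** *Suppose that (V1) holds. For $x\ne0$, $p\le p^*$ and $f_c\in\mathcal F$,*
$$E\{\hat f_T(x)-f_c(x)\}^2\le C_x\Big[T^{-2s}+\frac{T^{2\beta+1}}n\{1+G_T(x)\}\Big]. \tag{2}$$
*The term $G_T(x)$ can be deleted when $p=0$. Moreover,*
$$\|G_T\|_1\le C,\qquad |\varphi_{G_T}|\le C|\varphi_Z|\,1_{[-2T,2T]}. \tag{3}$$

**THEOREM 1** *Suppose that (V1) holds. Then $\overline\kappa(x)\le1$ for all $x\ne0$, and for $0<\tau\le1$,*
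$$\dim_H\{x\ne0:\overline\kappa(x)\ge\tau\}\le1-\tau,\qquad \dim_P\{x\ne0:\underline\kappa(x)\ge\tau\}\le1-\tau,$$
*where $\dim_H$ and $\dim_P$ denote Hausdorff and packing dimension.*

*Remark 1* It follows that $\overline\kappa\le0$ almost everywhere. If $Z$ has a bounded density, then $G_T\le C$, and $R_n(x)=O(n^{-\rho(0)})$ at every $x\ne0$. Dimension bounds of a similar kind are known for the points where Fourier partial sums grow quickly [11,12].

### 2.2. *Error distributions with prescribed rates*

Let $b(y)=2(y-\sin y)/(\pi y^3)$. This is a probability density with $\varphi_b(t)=(1-|t|)_+^2$ and $b(y)\asymp(1+y^2)^{-1}$. Write $b_T(y)=Tb(Ty)$.

The pointmass contributes $pf_Z$ to the density of $Y$. The next lemma shows that a peak of $f_Z$ of height $H$ can hide a perturbation of $f_c$.

**LEMMA 2** *Suppose that $Z$ has a density. Let $T,K\ge1$, $H>0$ and $x,z\in\mathbb R$. Suppose that a real continuous function $u$ satisfies*
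$$|u|\le KTb,\quad |\varphi_u(t)|\le1_{\{T\le|t|\le2T\}},\quad |u(x)|\ge T/K,\quad |u*f_Z|\le KT^{-\beta}b_T(\cdot-z),$$
*and that*
$$f_Z+b\ge HT^{-1}b_T(\cdot-z). \tag{4}$$
*Then $R_n(x)\ge c_K\min\{T^{-2s},HT^{2\beta+1}/n\}$, even if $p=p^*$ is known. If (4) holds without the term $f_Z$, the bound also holds when $p=0$ is known.*

For a probability measure $\mu$ on $\mathbb R$, define the truncated maximal function
$$M_T(x)=1+\sup_{r\ge1/T}\frac{\mu(B(x,r))}{r}.$$

**THEOREM 2** *Let $\beta\ge1/2$, and let $\mu$ be any probability measure. There is an error density satisfying (V1), symmetric if $\mu$ is symmetric, such that for every $x\ne0$,*
$$\overline\kappa(x)=\limsup_{T\to\infty}\frac{\log M_T(x)}{\log T},\qquad \underline\kappa(x)=\liminf_{T\to\infty}\frac{\log M_T(x)}{\log T}. \tag{5}$$
*If instead $p=0$ is known, the minimax risk for this error is $n^{-\rho(0)+o(1)}$ at every $x\neq0$. For $0<\beta<1/2$, the same statements hold with $\ge$ in place of both equalities in (5).*

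*Remark 2* The first limit in (5) equals $\max\{0,1-\underline d_\mu(x)\}$, where
$$\underline d_\mu(x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}$$
is the lower local dimension of $\mu$. Hence, for $\beta\ge1/2$, all the local dimensions of $\mu$ below 1 reappear as minimax exponents. These exponents are attained by $\hat f_T$ with a cut-off depending on $x$. The loss is due entirely to the pointmass, and knowing that $p=p^*$ does not remove it.

### 2.3. *Characterisation of the possible losses*

The next result shows that Theorem 1 contains every restriction on how large the losses can be.

**THEOREM 3** *Let $\kappa_1,\kappa_2:\mathbb R\setminus\{0\}\to[0,1]$ be arbitrary functions.*

(i) *Let $\beta>0$. There is an error distribution satisfying (V1) with $\overline\kappa\ge\kappa_1$ and $\underline\kappa\ge\kappa_2$ at every $x\ne0$ if and only if*
$$\dim_H\{\kappa_1\ge\tau\}\le1-\tau\quad\text{and}\quad\dim_P\{\kappa_2\ge\tau\}\le1-\tau\qquad(0<\tau\le1). \tag{6}$$
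*The error can then be chosen to have a symmetric density.*

(ii) *Let $\beta\ge1/2$, and let $\kappa_1$ be upper semicontinuous. There is an error density satisfying (V1) with $\overline\kappa=\kappa_1$ at every $x\ne0$ if and only if the first condition in (6) holds.*

Taking multiples of indicator functions gives the following.

**COROLLARY 1** *Let $\beta>0$, $0<\tau\le1$ and $E\subset\mathbb R\setminus\{0\}$. Some error distribution satisfying (V1) has $\overline\kappa\ge\tau$ on $E$ if and only if $\dim_HE\le1-\tau$. Some such distribution has $\underline\kappa\ge\tau$ on $E$ if and only if $\dim_PE\le1-\tau$.*

We now add an upper bound on $\varphi_Z$:

**(U)** $|\varphi_Z(t)|\le d_3\langle t\rangle^{-\gamma}$ for all $t$ and some $d_3>0$.

With $\gamma=\beta$, (V1) and (U) form the usual two-sided condition of ordinary smoothness.

**THEOREM 4** *Let $0<\gamma<1$ and $\gamma\le\beta$. Under (V1) and (U), $\overline\kappa(x)\le1-\gamma$ for all $x\ne0$, and*
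$$\dim_H\{x\ne0:\overline\kappa(x)\ge\tau\}\le\Delta(\tau):=\min\{1-\tau,\ 2(1-\gamma-\tau)\}\qquad(0<\tau<1-\gamma).$$
*There is a symmetric error density satisfying (V1) and (U) for which equality holds for all these $\tau$.*

*Remark 3* If (U) holds with $\gamma=1$, then (3) gives $G_T\le C\log(2T)$, so $\overline\kappa\le0$ at every $x\ne0$. By Theorem 4, no smaller $\gamma$ guarantees this.

## 3. Examples

### 3.1. *Case 1: a Cantor set*

Take $s=1$ and $\beta=2$, and put $\alpha=\log2/\log3$. Let $\mu$ be the natural measure on the middle-third Cantor set in $[1,2]$. Then $M_T(x)\asymp T^{1-\alpha}$ on this set, and $M_T(x)$ is bounded in $T$ at every other point. For the error in Theorem 2, $R_n(x)=n^{-2/(8-\alpha)+o(1)}$ on the Cantor set, while $R_n(x)=n^{-2/7+o(1)}$ at all other $x\ne0$.

### 3.2. *Case 2: rates determined by Diophantine approximation*

Let $\beta\ge1/2$. Let $\mu$ give each reduced fraction $k/q$ a mass proportional to $e^{-|k|/q}q^{-2}(1+\log q)^{-2}$. For irrational $x$, let $\omega(x)\in[2,\infty]$ be the supremum of those $w$ for which $|x-k/q|<q^{-w}$ has infinitely many solutions. For the symmetric error in Theorem 2,
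$$\overline\kappa(x)=1-2/\omega(x).$$

Indeed, if $0<w<\omega(x)$, then $\mu(B(x,q^{-w}))\ge q^{-2-o(1)}$ for infinitely many $q$. If $w>\omega(x)$, every fraction in $B(x,r)$ has $q\ge c_{x,w}r^{-1/w}$. At most $1+8rQ^2$ of these fractions have $Q\le q<2Q$. Summing over dyadic $Q$ gives $\mu(B(x,r))\le C_{x,w}(r^{2/w}+r)$, and the formula follows from (5).

At nonzero rationals, $\underline\kappa=\overline\kappa=1$. Jarník's theorem states that $\dim_H\{\omega\ge w\}=2/w$ for $w>2$ [13]. So this single error attains the Hausdorff bound of Theorem 1 for every $\tau$.

### 3.3. *Case 3: a mixture of nine symmetric gamma densities*

The effect also occurs for elementary errors. Let $g_\beta$ be the symmetric gamma density, whose characteristic function is $\langle t\rangle^{-\beta}$. Let
$$Z=W+U_1+\sqrt2\,U_2,$$
where the three variables are independent, $W\sim g_\beta$, and each $U_i$ takes the values $-1,0,1$ with probabilities $2/9,5/9,2/9$. Then $\varphi_Z\asymp\langle t\rangle^{-\beta}$. The density $f_Z$ is symmetric, has exponential tails, and is smooth except at nine points.

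**THEOREM 5** *For this error with $0<\beta<1$, we have $R_n(x)\asymp n^{-2s/(2s+\beta+2)}$ at every nonzero point of the dense set $\mathbb Z+\sqrt2\,\mathbb Z$. At almost every $x$, we have $R_n(x)\asymp n^{-2s/(2s+2\beta+1)}$. The constants may depend on $x$.*

## 4. Theoretical proofs

We first collect some elementary estimates. Since $b_T$ is comparable to the Cauchy density of scale $1/T$, for $1\le S\le T$ we have
$$b_S*b_T\asymp b_S,\qquad b_T/T\le Cb_S/S,\qquad b_T(y)\le C/|y|,\qquad b_T(\cdot-z)/T\le C(1+z^2)\,b. \tag{7}$$
Also, $b_T$ changes by a bounded factor under a shift of at most $1/T$, or when $T$ changes by a bounded factor.

The density $g_\beta$ is the mixture of $\mathcal N(0,2V)$ over $V\sim\mathrm{Gamma}(\beta/2,1)$. It is symmetric and unimodal, so $g_\beta(y)\le1/|y|$. With (7), this gives the first bound below. Restricting the mixture to $y^2\le V\le2y^2$ gives the second:
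$$b_T*g_\beta(y)\le C/|y|\quad(y\neq0),\qquad g_\beta(y)\ge c|y|^{\beta-1}\quad(0<|y|\le1). \tag{8}$$

Fix $\psi\ne0$ such that $\varphi_\psi$ is smooth, even, $[0,1]$-valued and supported in $1\le|t|\le2$. Then $\psi(0)>0$. Put $\psi_T(y)=T\psi(Ty)$. Two integrations by parts give
$$|\psi_T|\le Cb_T,\qquad|\psi_T*g_\beta|\le CT^{-\beta}b_T\qquad(T\ge1). \tag{9}$$

Finally, let $h$ be absolutely continuous on $[-T,T]$, with $\sup|h|+\int|h'|\le A$. One integration by parts gives
$$\Big|\int_{-T}^Te^{ity}h(t)\,dt\Big|^2\le CA^2\min(T^2,y^{-2})\le CA^2\,Tb_T(y). \tag{10}$$

*Proof of Lemma 1* Write $\bar L=n^{-1}\sum_jL_T(Y_j-x)$ and $f_{c,T}(x)=(2\pi)^{-1}\int_{-T}^Te^{-itx}\varphi_c(t)\,dt$. Since $E\bar L=p\sin(Tx)/(\pi x)+(1-p)f_{c,T}(x)$,
$$(1-\hat p)\{\hat f_T(x)-f_c(x)\}=(\bar L-E\bar L)+(1-p)\{f_{c,T}(x)-f_c(x)\}+(p-\hat p)\Big\{\frac{\sin Tx}{\pi x}-f_c(x)\Big\}.$$
By (B1), $\|f_c\|_\infty\le C$ and $|f_{c,T}-f_c|\le CT^{-s}$. By (B1) and (V1), $E(\hat p-p)^2\le C(T^{-2s-2}+T^{2\beta}/n)$. Plancherel's identity gives $\|L_T\|_2^2\le CT^{2\beta+1}$, and
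$$n\,\mathrm{Var}(\bar L)\le p\,T^{2\beta+1}G_T(x)+\|f_c\|_\infty\|L_T\|_2^2.$$
As $1-\hat p\ge1-p^*$, this proves (2).

The function $G_T$ is the convolution of the law of $Z$ with $y\mapsto T^{-2\beta-1}L_T(-y)^2$. The latter has integral at most $C$, and its Fourier transform is supported in $[-2T,2T]$. This proves (3). ■

*Proof of Theorem 1* By (3), $G_T\le CT$. Taking $T=n^{1/(2s+2\beta+2)}$ in (2) gives $\overline\kappa\le1$.

Let $q\in\{1,2\}$, and let $F\in L^q$ have Fourier transform supported in $[-2S,2S]$. On each interval $I_k=[k/S,(k+1)/S]$,
$$\sup_{I_k}|F|^q\le S\int_{I_k}|F|^q+q\int_{I_k}|F|^{q-1}|F'|.$$
Sum over $k$, and use Hölder's inequality and Bernstein's inequality $\|F'\|_q\le2S\|F\|_q$. This shows that
$$\{|F|\ge h\}\text{ is covered by at most }5S\|F\|_q^q\,h^{-q}\text{ intervals of length }1/S. \tag{11}$$

Fix $0<\sigma<\tau$, and let $A_l=\{x:G_{2^l}(x)\ge2^{l\sigma}\}$. By (3) and (11), $A_l$ is covered by $C2^{l(1-\sigma)}$ intervals of length $2^{-l}$. If $0\ne x\notin A_l$, then (2) with $T=2^l$ gives $R_n(x)\le C_xn^{-\rho(\sigma)}$ whenever $2^l\le n^{1/(2s+2\beta+1+\sigma)}\le2^{l+1}$. Therefore
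$$\{\overline\kappa\ge\tau\}\subset\bigcap_m\bigcup_{l\ge m}A_l,\qquad\{\underline\kappa\ge\tau\}\subset\bigcup_m\bigcap_{l\ge m}A_l. \tag{12}$$

The first set has Hausdorff dimension at most $1-\sigma$, because $\sum_l2^{l(1-\sigma-\alpha)}<\infty$ for $\alpha>1-\sigma$. Each $\bigcap_{l\ge m}A_l$ has upper box dimension at most $1-\sigma$. Recall from [13, Chapter 3] that
$$\dim_PE=\inf\Big\{\sup_i\overline{\dim}_BE_i:\ E\subset\bigcup_{i=1}^\infty E_i,\ E_i\text{ bounded}\Big\}. \tag{13}$$
Hence the second set has packing dimension at most $1-\sigma$. Now let $\sigma\uparrow\tau$. ■

*Proof of Lemma 2* Let $f_0$ be a Cauchy density with scale so large that $|\varphi_{f_0}(t)|\le(d_1/2)|t|^{-s-1}$. Put
$$f_1=f_0+\varepsilon\delta u,\qquad\delta=T^{-1}\min\{T^{-s},(HT^{2\beta+1}/n)^{1/2}\}.$$
We have $\int u=0$, $|\delta u|\le CKf_0$ and $|\delta\varphi_u(t)|\le2^{s+1}|t|^{-s-1}$. So $f_1\in\mathcal F$ for all sufficiently small $\varepsilon$, uniformly in $n$, $T$ and $H$.

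Take $p=p^*$ under both hypotheses. Since $f_0*f_Z\ge cb$, the density of $Y$ under $f_0$ is at least $c(f_Z+b)$. By (4), the $\chi^2$ divergence for one observation is at most
$$C\varepsilon^2\delta^2K^2T^{-2\beta}\,\frac TH\int b_T\le\frac{C\varepsilon^2K^2}n\le\frac1n$$
for small $\varepsilon$. The divergence for the sample is then at most $e-1$.

By the two-point bound [14, Theorem 2.2], every estimator has maximal mean squared error at least $c\{f_1(x)-f_0(x)\}^2\ge c(\varepsilon\delta T/K)^2$. The argument for $p=0$ is the same. ■

*Proof of Theorem 2* We build an error density that has a peak wherever $\mu$ concentrates, but whose characteristic function does not involve $\mu$ on a sequence of frequency bands.

*Step 1: the error density.* Let $T_j=4^{j^2}$ for $j\ge1$. Let $\varphi_v$ equal 1 on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Then $v$ is a linear combination of two Fejér kernels, so $|v|\le Cb$. Write $v_T(y)=Tv(Ty)$. By (7), there is an absolute constant $C_0\ge1$ with
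$$|b_{T_j/k}*v_{2kT_{j-1}}|\le C_0\,b_{T_{j-1}/k}\qquad(j\ge2,\ k=1,2).$$
Set $\theta=1/(2C_0)$ and
$$\Pi_k=\sum_{j\ge1}\theta^jb_{T_j/k}-\sum_{j\ge2}\theta^j\,b_{T_j/k}*v_{2kT_{j-1}}\qquad(k=1,2).$$
In absolute value, the second sum is at most half of the first. Hence $\Pi_k$ is positive and integrable, and
$$\Pi_k\asymp\sum_{j\ge1}\theta^jb_{T_j}. \tag{14}$$
Its Fourier transform is
$$\varphi_{\Pi_k}(t)=\theta\varphi_b\Big(\frac{kt}{T_1}\Big)+\sum_{j\ge2}\theta^j\varphi_b\Big(\frac{kt}{T_j}\Big)\Big\{1-\varphi_v\Big(\frac t{2kT_{j-1}}\Big)\Big\}.$$
The term with index $j\ge2$ is supported in $2kT_{j-1}\le|t|\le T_j/k$. It consists of a bounded number of polynomial pieces of degree at most three. We read off four properties.

(P1) Both transforms vanish on each band $T_j\le|t|\le2T_j$.

(P2) $0\le\varphi_{\Pi_2}\le\varphi_{\Pi_1}$.

(P3) If $|t|\le T_j$ and $\varphi_{\Pi_2}(t)\ne0$, then $\varphi_{\Pi_1}(t)\ge\theta^j/4$.

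(P4) The interval $[-T_j,T_j]$ splits into at most $Cj$ intervals on each of which $\varphi_{\Pi_1}$ and $\langle t\rangle$ are monotone.

With a normalising constant $c_0$, define
$$f_Z=c_0\{g_\beta+2\Pi_1+\Pi_2*\mu\}. \tag{15}$$
This density is symmetric if $\mu$ is. Put $\Phi(t)=\langle t\rangle^{-\beta}+2\varphi_{\Pi_1}(t)$. Then $\varphi_Z=c_0(\Phi+\varphi_{\Pi_2}\varphi_\mu)$. By (P2), $|\varphi_Z|\ge c_0\Phi/2$, so (V1) holds.

*Step 2: the lower bound.* Fix $x\ne0$, and take $T=T_j$, $z=x$ and $u=\psi_T(\cdot-x)$. By (P1), $u*f_Z=c_0\,u*g_\beta$. By (7) and (9), $u$ satisfies the conditions of Lemma 2, with $K$ independent of $j$.

To find $H$, let $1/T_j\le r\le1/T_1$, and choose $i\le j$ with $T_i\le1/r<T_{i+1}$. By (14) and (7),
$$f_Z(y)\ge c\,\theta^i\mu(B(x,r))\,b_{T_i}(y-x)\ge c\,\theta^j\,T_i\,\mu(B(x,r))\,T^{-1}b_T(y-x).$$
Here $T_i\ge4^{-2j-1}/r$. Radii $r>1/T_1$ contribute at most 4 to $M_T(x)$, and $b\ge c_xT^{-1}b_T(\cdot-x)$. So (4) holds with $H=c_xe^{-Cj}M_T(x)$, and
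$$R_n(x)\ge c_xe^{-Cj}\min\{T_j^{-2s},\ T_j^{2\beta+1}M_{T_j}(x)/n\}. \tag{16}$$
This step is valid for every $\beta>0$.

*Step 3: the upper bound.* Let $\beta\ge1/2$ and $T=T_j$. Write $L_T=L^{(0)}+L^{(1)}$, where $L^{(0)}$ is defined like $L_T$ with $c_0\Phi$ in place of $\varphi_Z$.

The difference $1/\varphi_Z-1/(c_0\Phi)$ vanishes where $\varphi_{\Pi_2}=0$. Elsewhere on $[-T,T]$ its modulus is at most $C/\Phi\le C\theta^{-j}$, by (P3). Hence
$$|L^{(1)}|^2\le C\theta^{-2j}T^2\le C\theta^{-2j}T^{2\beta+1}.$$
On each interval in (P4), we have $1/\Phi\le\langle T\rangle^\beta$ and
$$\int\frac{|\Phi'|}{\Phi^2}\le\int\big|(\langle t\rangle^\beta)'\big|+\int\frac{2|\varphi_{\Pi_1}'|}{(\langle T\rangle^{-\beta}+2\varphi_{\Pi_1})^2}\le2\langle T\rangle^\beta.$$
So (10) gives $|L^{(0)}|^2\le Cj^2T^{2\beta+1}b_T$. Together, these bounds show that
$$G_T(x)\le Ce^{Cj}\{1+b_T*f_Z(x)\}.$$

By (7), (8) and (14), $b_T*(g_\beta+2\Pi_1)(x)\le C/|x|$. For $1\le S\le T$,
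$$b_S*\mu(x)\le C\sum_{m\ge0}4^{-m}S\,\mu(B(x,2^m/S))\le CM_T(x).$$
Consequently $b_T*\Pi_2*\mu(x)\le C\sum_i\theta^i\,b_{\min(T,T_i)}*\mu(x)\le CM_T(x)$. Lemma 1 now yields
$$R_n(x)\le C_xe^{Cj}\{T_j^{-2s}+T_j^{2\beta+1}M_{T_j}(x)/n\}. \tag{17}$$

*Step 4: the exponents.* For $T\le T'$ we have $M_T\le M_{T'}\le(T'/T)M_T$. Also $1\le M_T\le1+T$, $T_{j+1}/T_j=e^{O(j)}$ and $j=o(\log T_j)$. So the limits on the right of (5) can be taken along the sequence $T_j$.

Let $N_j=T_j^{2s+2\beta+1}M_{T_j}(x)$, and suppose that $N_j\le n<N_{j+1}$. Then $n=N_je^{O(j)}$. Inequality (16) with index $j+1$ and inequality (17) with index $j$ give $R_n(x)=T_j^{-2s}e^{O(j)}$. Hence
$$\frac{\log R_n(x)}{\log n}=-\rho\Big(\frac{\log M_{T_j}(x)}{\log T_j}\Big)+o(1),$$
which proves (5). For $\beta<1/2$, (16) alone gives the stated inequalities.

When $p=0$, use Lemma 2 with $H=c_x$, and Lemma 1 without $G_T$. Then (16) and (17) hold for every $\beta>0$ with $M_T$ replaced by 1, and the rate is $n^{-\rho(0)+o(1)}$. ■

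*Proof of Theorem 3* Necessity follows from Theorem 1. For sufficiency, we construct a measure for Theorem 2, following the familiar duality between dimensions of sets and local dimensions of measures [15]. Normalising a nonzero finite measure does not change the limits in (5), and adding another finite measure cannot decrease them.

Let $(\tau_m)_{m\ge1}$ list every rational in $(0,1)$ infinitely often. Put $\sigma_m=1-\tau_m(1-1/m)$, so that $1-\tau_m<\sigma_m\le1$.

*The Hausdorff condition.* The set $E_m=\{\kappa_1\ge\tau_m\}\cap\{1/m\le|x|\le m\}$ has Hausdorff dimension less than $\sigma_m$. Cover it by disjoint half-open dyadic intervals $I$, each meeting $E_m$, with $\sum|I|^{\sigma_m}\le2^{-m^2}$. If $E_m$ is compact, take a finite cover.

Call a dyadic interval $J$ *full* if $\sum_{I\subset J}|I|^{\sigma_m}\ge|J|^{\sigma_m}$. The maximal full intervals are disjoint, meet $E_m$, cover $E_m$, and satisfy $\sum|J|^{\sigma_m}\le2^{-m^2}$. Let $\nu_m$ spread mass $|J|^{\sigma_m}$ uniformly over each of them.

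Every dyadic interval $J'$ has $\nu_m(J')\le|J'|^{\sigma_m}$. If $J'$ lies in a maximal full interval, this follows from $\sigma_m\le1$. Otherwise $J'$ is not full, and $\nu_m(J')\le\sum_{I\subset J'}|I|^{\sigma_m}<|J'|^{\sigma_m}$. It follows that
$$\nu_m(B(x,r))\le6r^{\sigma_m}\qquad\text{for all }x\text{ and }r. \tag{18}$$

Let $\mu_1=b(y)\,dy+\sum_m2^{-m}\nu_m$. Suppose that $\kappa_1(x)\ge\tau$ for a rational $\tau\in(0,1)$. For infinitely many $m$, we have $\tau_m=\tau$ and $x\in E_m$. Let $r_m\le2^{-m^2}$ be the length of the maximal full interval containing $x$. Then
$$\mu_1(B(x,r_m))/r_m\ge2^{-m}r_m^{\sigma_m-1}=r_m^{-\tau+o(1)}.$$
So the upper limit in (5) for $\mu_1$ is at least $\kappa_1(x)$.

*The packing condition.* By (13), $\{\kappa_2\ge\tau_m\}$ is covered by countably many bounded sets, each of upper box dimension less than $\sigma_m$. For each such set and each $l\ge1$, take a smallest cover by intervals of radius $2^{-l}$, and put mass $2^{-l\sigma_m}$ at every centre. Summing over $l$ gives a finite measure.

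Let $\mu_2$ be a sum of all these measures, with positive weights chosen so that $\mu_2$ is finite. If $\kappa_2(x)\ge\tau_m$, then $\mu_2(B(x,2^{-l}))\ge c_{x,m}2^{-l\sigma_m}$ for all $l$. So the lower limit in (5) for $\mu_2$ is at least $\kappa_2(x)$. Applying Theorem 2 to the symmetrisation of $\mu_1+\mu_2$ proves (i).

*Exact realisation.* If $\kappa_1$ is upper semicontinuous, each $E_m$ is compact, and each $\nu_m$ has a bounded density. Fix $x\ne0$ and $\tau>\kappa_1(x)$. Choose $0<\delta<|x|/2$ such that $\kappa_1<\tau$ on $B(x,2\delta)$.

By (18), the terms with $\tau_m<\tau$ contribute at most $6r^{1-\tau}$ to $\mu_1(B(x,r))$ for $r\le1$. The terms with $\tau_m\ge\tau$ and $2^{-m^2}<\delta$ give no mass to $B(x,\delta)$. The remaining terms are finite in number and have bounded densities. Hence $M_T(x)=O(T^\tau)$ for $\mu_1$. Letting $\tau\downarrow\kappa_1(x)$ and applying Theorem 2 to $\mu_1$ proves (ii). ■

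*Proof of Theorem 4* By (3) and (U), $G_T\le CT^{1-\gamma}$. So (2) gives $\overline\kappa\le1-\gamma$.

Take $\sigma$ and $A_l$ as in the proof of Theorem 1. Write $G_{2^l}=\sum_{i=0}^{l+1}F_i$, where $F_0$ has the frequencies $|t|\le1$, and $F_i$ has the frequencies $2^{i-1}<|t|\le2^i$. By (3) and (U), $\|F_i\|_2^2\le C2^{i(1-2\gamma)}$.

At each point of $A_l$, some $|F_i|$ is at least $2^{l\sigma}/(l+2)$. By (11), the set where this holds for a given $i$ is covered by at most $Cl^22^{i(2-2\gamma)-2l\sigma}$ intervals of length $2^{-i}$. Let $2(1-\gamma-\sigma)<\alpha<2(1-\gamma)$. The sum of the $\alpha$th powers of all these lengths is at most
$$C_\alpha\, l^2\,2^{l(2-2\gamma-2\sigma-\alpha)},$$
which is summable in $l$. By (12), $\dim_H\{\overline\kappa\ge\tau\}\le2(1-\gamma-\sigma)$. Letting $\sigma\uparrow\tau$ and using Theorem 1 proves the upper bound.

For sharpness we use randomly placed bumps, much as in [16]. Fix a rational $\tau\in(0,1-\gamma)$, and write $\Delta=\Delta(\tau)$. For $l\ge1$, let $S=2^l$ and $N=\lceil S^\Delta\rceil$. There are points $x_{lk}\in[(k-1)/N,k/N]$, $1\le k\le N$, with
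$$\Big|\sum_ke^{itx_{lk}}-N\int_0^1e^{ity}\,dy\Big|\le C\sqrt{Nl}\qquad(|t|\le S).$$
To see this, choose the points independently and uniformly in their cells. The expression inside the modulus has mean zero and is $2N$-Lipschitz in $t$. Hoeffding's inequality and a union bound over a grid of spacing $1/N$, which has $O(S^2)$ points, give the claim.

Let $\eta_l$ be the measure with density $S^{\tau-1}\sum_kb_S(\cdot-x_{lk})$. The definition of $\Delta$ gives $S^{\tau-1}N\le2$ and $S^{\tau-1}\sqrt N\le2S^{-\gamma}$. Since $\varphi_{\eta_l}$ vanishes outside $[-S,S]$, we obtain $|\varphi_{\eta_l}(t)|\le C\sqrt l\,\langle t\rangle^{-\gamma}$. Hence $\eta=\sum_ll^{-2}\eta_l$ is finite and satisfies $|\varphi_\eta(t)|\le C\langle t\rangle^{-\gamma}$.

If $|x-x_{lk}|\le1/S$, then $\eta(B(x,2/S))\ge cl^{-2}S^{\tau-1}$. So the upper limit in (5) for $\eta$ is at least $\tau$ at every point lying in infinitely many of the intervals $B(x_{lk},2^{-l})$.

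We now use the mass transference principle [17] in the following form. Suppose that $0<\Delta<1$, $x_i\in[0,1]$ and $r_i\to0$, and that the intervals $B(x_i,r_i^\Delta)$ cover each point of $[0,1]$ infinitely often. Then $\dim_H\limsup_iB(x_i,r_i)\ge\Delta$. This applies here because $S^{-\Delta}\ge1/N$.

Sum the measures $\eta$ over rational $\tau$ with small positive weights, then symmetrise and normalise. This gives a probability measure $\mu$ with $|\varphi_\mu(t)|\le A\langle t\rangle^{-\gamma}$ for some $A$. In place of (15), take
$$f_Z=c_0\{g_\beta+2A\,\Pi_1*g_\gamma+\Pi_2*\mu\}.$$
By (P2) and $\gamma\le\beta$, both (V1) and (U) hold. Step 2 and the lower bound in Step 4 of the proof of Theorem 2 are unchanged. Therefore $\dim_H\{\overline\kappa\ge\tau\}\ge\Delta(\tau)$ for rational $\tau$. Approximation from above extends this to all $\tau\in(0,1-\gamma)$. ■

*Proof of Theorem 5* Put $U=U_1+\sqrt2\,U_2$ and $\Lambda=\mathbb Z+\sqrt2\,\mathbb Z$. Since $\varphi_{U_1}(t)=(5+4\cos t)/9$, we have $\varphi_U\ge1/81$ and
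$$\frac1{\varphi_U(t)}=\sum_{\lambda\in\Lambda}a_\lambda e^{it\lambda},\qquad a_{k+l\sqrt2}=9\,(-1/2)^{|k|+|l|}.$$

We begin with the upper bounds. Apply (10) with $h(t)=\langle t\rangle^\beta$, followed by the Cauchy–Schwarz inequality. This gives
$$L_T(y)^2\le CT^{2\beta+1}\sum_\lambda|a_\lambda|\,b_T(y+\lambda).$$
Shifting $\lambda$ by a value of $U$ changes $|a_\lambda|$ by a factor of at most 4. Hence, by (8),
$$G_T(x)\le C\sum_\lambda\frac{|a_\lambda|}{|x-\lambda|}.$$
By the Borel–Cantelli lemma, almost every $x$ satisfies $|x-k-l\sqrt2|\ge c_x(1+|k|+|l|)^{-3}$ for all integers $k,l$. At these points $G_T(x)\le C_x$. At every point, (3) gives $G_T(x)\le CT^{1-\beta}$. Optimising (2) over $T$ yields both upper bounds.

For the lower bounds, take
$$u=\frac1{81}\sum_\lambda a_\lambda\,\psi_T(\cdot-z-\lambda),\qquad\text{so that}\qquad\varphi_u(t)=\frac{\varphi_\psi(t/T)\,e^{itz}}{81\,\varphi_U(t)}.$$
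Then $u*f_Z=81^{-1}(\psi_T*g_\beta)(\cdot-z)$. By (7) and (9), $|u|\le C_zTb$, because $\sum|a_\lambda|(1+\lambda^2)<\infty$. If $x-z\in\Lambda$, dominated convergence gives $u(x)/T\to a_{x-z}\psi(0)/81\ne0$. So $u$ satisfies the conditions of Lemma 2 for all large $T$, with $K$ independent of $T$.

For arbitrary $x$, take $z=x$, $H=c_x$ and $T=n^{1/(2s+2\beta+1)}$. This gives the classical lower bound.

For $x\in\Lambda$, take $z=0$. Since $f_Z\ge cg_\beta$, (8) gives
$$f_Z(y)+b(y)\ge c\,T^{1-\beta}(1+T^2y^2)^{-1}\qquad\text{for all }y.$$
So (4) holds with $H=cT^{1-\beta}$. Choosing $T=n^{1/(2s+\beta+2)}$ gives $R_n(x)\ge c_xn^{-2s/(2s+\beta+2)}$. ■
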